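# Sequential design for reduced rank regression with functional responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies reduced rank regression with functional responses and Gaussian errors when the experimenter chooses $n$ predictor curves, of norm at most one, in $J$ successive stages. Suppose that the coefficient has rank at most $r\le\min(p,q)$ and acts on a $p$-dimensional predictor space, that the error covariance has norm at most $\sigma^2$ and trace at most $q\sigma^2$, and that $n\ge 32p$. We show that the minimax integrated squared error is, up to absolute constants,

$$\frac{\sigma^2r}{n}\Big\{p^2+rq+p\sqrt{rq}\,\min_{1\le k\le J}\sqrt{k}\,(q/r)^{1/(4k-2)}\Big\}.$$

Sequential experimentation can therefore gain a factor of order $p/r$ over the best fixed design, whereas without the rank constraint it gains at most a constant. The bound is attained by a subspace iteration. Matching upper and lower bounds follow for balls in reproducing kernel Hilbert spaces and, under white noise, for Sobolev classes. For some of these classes, every additional stage improves the exponent of the rate.

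*Keywords:* Dimension reduction, Functional response, Minimax risk, Reproducing kernel Hilbert space, Sequential design.

## 1. Introduction

In many experiments, a curve such as a stimulus, a test signal or a forcing term is applied to a system, and another curve is recorded. We consider the functional linear model [18]

$$Y_i(t)=\int_0^1\beta(t,s)X_i(s)\,ds+\epsilon_i(t),\qquad i\in\{1,\dots,n\},\tag{1}$$

under the reduced rank constraint

$$\beta(t,s)=\sum_{j=1}^r a_j(t)b_j(s).\tag{2}$$

Lin et al. [17] proposed (2) as a functional version of classical reduced rank regression [1, 13]. Their aim was to gain efficiency by trading one bivariate function for a few univariate ones. Their simulations suggest a gain. Their convergence rate for randomly sampled predictors, however, is the one already known without the constraint [6, 16], as they point out.

We ask whether (2) really makes $\beta$ as easy to estimate as its univariate factors, and we answer this for designed experiments with $\|X_i\|\le1$. The constraint matters here in a second way, because only $r$ input directions produce any signal.

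Let $p$ be the dimension of the predictor space and $q$ the effective dimension of the error. If the $a_j$ were known, the best attainable risk would be of order $\sigma^2rp^2/n$. If the $b_j$ were known, all inputs could be placed in their span, and it would be of order $\sigma^2r^2q/n$. With neither known, a balanced fixed design gives $\sigma^2rp(p+q)/n$. This can be far larger than both when $q\gg p$, as happens when the response is rough or finely resolved.

One would like to learn the $b_j$ during the experiment and aim later inputs at them. There are two obstacles. The factors that determine the minimax risk can be too weak to appear in the singular value decomposition of a pilot estimate. Also, the power method needs the adjoint of the regression operator, to which the experiment gives no access.

Our main result is that, for Gaussian errors, $r\le\min(p,q)$ and $n\ge32p$, the minimax risk with $J$ stages is of order $\sigma^2D_J(p,q,r)/n$, where

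$$D_J(p,q,r)=r\big\{p^2+rq+p\sqrt{rq}\;g_J(q/r)\big\},\qquad g_J(x)=\min_{1\le k\le J}\sqrt k\,x^{1/(4k-2)}.\tag{3}$$

The constants are absolute. We have $g_1(x)=\sqrt x$, while $g_\infty(x)$ is of order $\sqrt{\ln(ex)}$. Since $2p\sqrt{rq}\le p^2+rq$, a sequential design reduces the bivariate problem to the two univariate ones, except when $p^2$ and $rq$ are nearly equal. There the square root of a logarithm is lost, and no design avoids this loss.

For a given design, the risk of reduced rank regression is well understood [5, 9]. Closest to our question is [21], which proposes aiming inputs at an estimated row space in low rank regression and reports gains on neural data. Sequentially chosen inputs have also been used for low rank bandit problems [12, 15] and low rank quantum channels [7]. For sparse vectors, sequential measurement improves the minimax risk by at most a logarithm [2]. Operator learning from chosen inputs is studied in [20], and the absence of the adjoint in [4]. To our knowledge, the minimax risk of reduced rank regression over designs with two or more stages has not been determined before, even for vector responses.

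Our upper bound builds on randomized and noisy subspace iteration [10, 11]. The new step is to use one noisy pilot estimate as the adjoint in every iteration. Lower bounds on the number of queries or rounds needed to find a planted low rank matrix appear in [14, 19], and we borrow from [19] the idea of following the growth of a determinant. Our constraint is on input energy, which may be spread over arbitrarily many directions, and we control the determinant by a different argument based on the posterior score.

Section 2 defines the procedure and states the results. Section 3 evaluates the rates in examples, and Section 4 contains some closing remarks. All proofs are in the Appendix.

## 2. Estimation and convergence rate

### 2.1. Designs and estimator definition

Let $C$ be the integral operator with kernel $\beta$, so that (1) reads $Y_i=CX_i+\epsilon_i$. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_F$ for the Hilbert–Schmidt norm and $C^*$ for the adjoint. The loss is

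$$\|\hat C-C\|_F^2=\int_0^1\!\!\int_0^1\{\hat\beta(t,s)-\beta(t,s)\}^2\,dt\,ds.$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

A *design with $J$ stages* collects the $n$ observations in $J$ consecutive, possibly empty, groups. The size and the inputs of each group are measurable functions of the data in earlier groups and of an independent random seed. Thus $J=1$ gives fixed designs. Any $J\ge n$ gives all sequential designs, and we write $J=\infty$ for this case. We use the following assumptions.

**(A1)** The inputs satisfy $\|X_i\|\le1$.

**(A2)** Representation (2) holds with $a_j\in L^2([0,1])$ and with the $b_j$ in a known $p$-dimensional subspace of $L^2([0,1])$, which we identify with $\mathbb R^p$.

**(A3)** The errors are independent centered Gaussian elements of $L^2([0,1])$ with a common covariance $\Sigma_\epsilon$. For a positive integer $q$, $\|\Sigma_\epsilon\|\le\sigma^2$ and $\operatorname{tr}\Sigma_\epsilon\le q\sigma^2$.

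As in [17], the $a_j$ need not be smooth. No bounds or gaps are imposed on the singular values of $C$. The numbers $r,q,\sigma$ are known, but $\Sigma_\epsilon$ is not. The classical model with $q$ responses and $\mathcal N(0,\sigma^2I_q)$ errors is a special case. If $r>\min(p,q)$, including $r=\infty$, we replace $r$ by $\min(p,q)$ in (3).

Let $n\ge32p$ and $m=4r+4$. The procedure has four steps.

1. Apply each basis vector of $\mathbb R^p$ exactly $2n_0$ times, where $n_0=\lfloor n/(4p)\rfloor$. Averaging the two halves separately gives independent unbiased estimates $\tilde C$ and $\tilde C'$ of $C$. If $r\ge q$ or $p\le m$, return $\hat C=\tilde C$.

2. Otherwise, replace $q$ by $\max(p,q)$. Let $k$ minimize $\sqrt k(q/r)^{1/(4k-2)}$ over $1\le k\le\min(J,p/r)$. Set $n_j=\lfloor n/(4mk)\rfloor$ for $1\le j<k$ and $n_k=\lfloor n/(4m)\rfloor$. Draw independent $p\times m$ standard Gaussian matrices $\Omega_0,\dots,\Omega_{k-1}$, and orthonormalize the columns of $\Omega_0$ to obtain $O_1$.

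3. For $j=1,\dots,k$, apply each column of $O_j$ exactly $n_j$ times, and let the $m$ average responses be the columns of $\bar Y_j$. If $j<k$, obtain $O_{j+1}$ by orthonormalizing the columns of
$$\tilde C^*\bar Y_j+\sigma^2\sqrt{q/(n_0n_j)}\;\Omega_j.\tag{4}$$

4. Return $\hat C=P\tilde C'$, where $P$ projects onto the span of the columns of $\bar Y_k$.

Step 1 and the inputs $O_1$ together form the first stage, so at most $J$ stages and $n$ observations are used. If an estimator of rank at most $r$ is wanted, truncating the singular value decomposition of $\hat C$ multiplies the loss by at most four.

### 2.2. Minimax risk and asymptotic properties

Let $\mathcal R_J$ be the infimum, over designs with $J$ stages and all estimators, of the supremum of $\mathrm E\|\hat C-C\|_F^2$ over the models that the stated assumptions allow.

**Theorem 1.** *Under (A1)–(A3), for all $p,q,r\ge1$, $1\le J\le\infty$ and $n\ge32p$,*

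$$\mathcal R_J\asymp\sigma^2D_J(p,q,r)/n.$$

*The procedure of Section 2.1 attains the upper bound. The lower bound already holds in the classical model with $q$ responses and known error covariance $\sigma^2I_q$.*

For $r\ge\min(p,q)$ we have $D_J\asymp p^2q$ for every $J$. Thus any gain in order from sequential design is due to the rank constraint.

Next, let $K$ be a square integrable positive definite kernel with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots>0$ and reproducing kernel Hilbert space $\mathcal H_K$. We replace (A2) by the following condition.

**(B1)** Representation (2) holds, and $\int_0^1\|\beta(t,\cdot)\|_{\mathcal H_K}^2dt\le1$.

**Theorem 2.** *Under (A1), (A3) and (B1), for $1\le r,J\le\infty$ and $n\ge1024\gamma_1/\sigma^2$,*

$$\mathcal R_J\asymp\sup_{p\ge1}\min\{\gamma_p,\ \sigma^2D_J(p,q,r)/n\}.$$

*Suppose also that $\gamma_j\asymp j^{-\alpha}$ and $q\le n$, and allow the constants to depend on $K,\sigma,r$. For finite $r$,*

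$$\mathcal R_J\asymp n^{-\alpha/(\alpha+2)}+q/n+\{\sqrt q\,g_J(q)/n\}^{\alpha/(\alpha+1)},$$

*whereas $\mathcal R_J\asymp(q/n)^{\alpha/(\alpha+2)}$ for $r=\infty$.*

When $q$ is bounded, all these rates coincide. They separate when the effective dimension of the error grows. This happens automatically under white noise, where some smoothness in $t$ is also needed.

**(B2)** The errors are independent Gaussian white noises of level $\sigma$. Representation (2) holds, and $\sum_{l,j\ge1}(j^\alpha+l^{\alpha'})\beta_{lj}^2\le1$ for some $\alpha,\alpha'>0$. Here the $\beta_{lj}$ are the coefficients of $\beta$ in a product of known orthonormal bases, with $l$ indexing $t$ and $j$ indexing $s$.

For Fourier bases, this is a periodic Sobolev ball with $\alpha/2$ derivatives in $s$ and $\alpha'/2$ derivatives in $t$.

**Theorem 3.** *Assume (A1) and (B2), and let $n\to\infty$. Constants may depend on $\alpha,\alpha',\sigma,r,J$.*

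*(i) If $r=\infty$, then $\mathcal R_J\asymp n^{-1/(1+2/\alpha+1/\alpha')}$ for every $J\le\infty$.*

*(ii) If $r$ and $J$ are finite, then $\mathcal R_J\asymp n^{-1/(1+\kappa_J)}$, where*

$$\kappa_J=\max\Big\{\frac2\alpha,\ \frac1{\alpha'},\ \frac1\alpha+\frac{J}{(2J-1)\alpha'}\Big\}.$$

*(iii) If $r$ is finite, then*

$$\mathcal R_\infty\asymp\begin{cases}n^{-\alpha/(\alpha+2)}+n^{-\alpha'/(\alpha'+1)},&\alpha\ne2\alpha',\\ (\sqrt{\ln n}/n)^{\alpha/(\alpha+2)},&\alpha=2\alpha'.\end{cases}$$

The two terms in the first line of (iii) are the rates for estimating the $b_j$ when the $a_j$ are known, and the $a_j$ when the $b_j$ are known.

### 2.3. Computation and the number of stages

Suppose the responses are stored as vectors of length $N$. Averaging takes $O(nN)$ operations, and each update (4) takes $O\{pr(N+r)\}$, as does the final projection. The overall cost is $O\{nN+kpr(N+r)\}$.

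Theorem 3 also determines how many stages are needed for the fully sequential rate at fixed rank. Put $\varrho=\alpha/\alpha'$. If $\varrho<2$, the necessary and sufficient condition is $J\ge1/(2-\varrho)$. If $\varrho>2$, it is $J\ge1+1/(\varrho-2)$. In particular, a fixed design is rate optimal exactly when $\alpha\le\alpha'$. If $\varrho=2$, the exponent improves strictly with every additional stage.

## 3. Examples

Consider first the classical model. If $q\le p$, then $D_J\asymp rp^2$ for all $J$ and $r\le q$. If $r\le p$ and $q\ge p^3/r^2$, then $D_1\asymp rpq$ and $D_2\asymp r^2q$, so a single redesign gains the factor $p/r$. For $r=1$ and $q=p^2$, the orders of $D_J$ at $J=1,2,3,\infty$ are

$$p^3,\qquad p^{7/3},\qquad p^{11/5},\qquad p^2\sqrt{\ln(ep)}.$$

Without the rank constraint, the order is $p^4$.

Table 1 evaluates Theorem 3 at $\alpha=4$, which corresponds to the second order Sobolev space used in [17].

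**Table 1:** Minimax rates under (A1) and (B2) with $\alpha=4$. The last four columns are for fixed finite rank.

| $\alpha'$ | No rank constraint | $J=1$ | $J=2$ | $J=3$ | $J=\infty$ |
|---|---|---|---|---|---|
| 4 | $n^{-4/7}$ | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| 3 | $n^{-6/11}$ | $n^{-12/19}$ | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| 2 | $n^{-1/2}$ | $n^{-4/7}$ | $n^{-12/19}$ | $n^{-20/31}$ | $n^{-2/3}(\ln n)^{1/3}$ |
| 1 | $n^{-2/5}$ | $n^{-4/9}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

## 4. Conclusion

We have determined, up to constants, how much a rank constraint is worth in a designed Gaussian experiment, for every rank and number of stages. When the response has high effective dimension, a fixed design realizes only part of the reduction from a bivariate function to univariate ones. Sequential design realizes the rest, apart from an unavoidable logarithmic loss near one boundary.

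The results concern inputs chosen freely in the unit ball and do not apply to observational predictors. The constants have not been optimized, and we have not studied finite sample performance by simulation. Adaptation to unknown rank and smoothness remains open, as does the treatment of sparsely recorded curves such as those in [22].

## Appendix. Proofs

We write $\mu_i(\cdot)$ for the $i$th largest eigenvalue, $\preceq$ for the positive semidefinite order and $e_i$ for the $i$th coordinate vector. Four standard facts are used.

**(F1)** If $N$ has $b$ independent $\mathcal N(0,\Sigma)$ columns, then $(\mathrm E\|N\|^{2j})^{1/j}\lesssim\operatorname{tr}\Sigma+(b+j)\|\Sigma\|$ for $j\ge1$. This follows from [10, Propositions 10.1 and 10.3], and it extends to Hilbert spaces by monotone convergence.

**(F2)** For $p\ge r$, the smallest singular value of a $p\times r$ standard Gaussian matrix is at least $\sqrt p-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$ [8, Theorem II.13].

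**(F3)** A Gaussian vector $\xi$ with any mean satisfies $\mathrm E\|\xi\|^4\le3(\mathrm E\|\xi\|^2)^2$. If its covariance has trace $v$, the Paley–Zygmund inequality gives $\Pr(\|\xi\|^2\ge v/2)\ge1/12$.

**(F4)** For positive definite matrices and any fixed $h$, the function $\phi(P)=\sum_{i\le h}\ln\mu_i(P)$ is increasing and satisfies $\phi(P^{1/2}QP^{1/2})\le\phi(P)+\phi(Q)$. This is Horn's inequality; see [3].

### A.1. The upper bound in Theorem 1

**Lemma 1.** *Let $d\le2r$ and $m=4r+4$. Let $\Gamma=M+N$ be a $d\times m$ matrix, where $M$ is fixed and the columns of $N$ are independent $\mathcal N(0,\Xi)$. Let $w_0\in\mathbb R^m$, and let $a\in\mathbb R^d$ satisfy $aa^\top\preceq\zeta^2\Xi$. Then $\Gamma w=Mw_0+a$ is almost surely solvable, and its shortest solution satisfies*

$$(\mathrm E\|w\|^4)^{1/2}\le3\|w_0\|^2+\zeta^2/r.$$

**Proof.** After an invertible transformation of the rows, $\Xi$ is the projection onto the first $d'$ coordinates. Then $a$ lies in its range and $\|a\|\le\zeta$. After a rotation of the columns, $w_0=\|w_0\|e_1$.

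Let $\Gamma'$ consist of the last $m-1$ columns of $\Gamma$, and put $v=a-\|w_0\|Ne_1$. The vector $v$ is independent of $\Gamma'$, and $(\|w_0\|,w')$ solves the system whenever $\Gamma'w'=v$. If $v=0$, take $w'=0$. Otherwise, condition on $v$ and transform the first $d'$ rows orthogonally so that $v=\|v\|e_1$.

Let $z$ be the component of the first row of $\Gamma'$ orthogonal to its other rows. Then $w'=\|v\|z/\|z\|^2$ is a solution. Given the other rows, $\|z\|^2$ is noncentral chi-squared with at least $m-d\ge2r+4$ degrees of freedom, so $\mathrm E\|z\|^{-4}\le1/(4r^2)$. By (F3),

$$(\mathrm E\|w\|^4)^{1/2}\le\|w_0\|^2+\frac{\sqrt3}{2r}(\zeta^2+2r\|w_0\|^2),$$

which proves the lemma. ∎

*Reductions.* If the procedure stops at Step 1, its risk is at most $pq\sigma^2/n_0\le8\sigma^2p^2q/n$. In that case $\min(r,p,q)$ either equals $q$ or is at least $p/8$, so $p^2q\lesssim D_J$.

Assume from now on that $r<q$ and $p>m$. Since $D_J(p,p,r)\le3rp^2$, enlarging $q$ to $\max(p,q)$ costs only a constant, and we assume $q\ge p$. Put $x=q/r$. We will prove that

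$$\mathrm E\|\hat C-C\|_F^2\lesssim\frac{\sigma^2r}{n}\big\{p^2+rq+p\sqrt{krq}\;x^{1/(4k-2)}\big\}.\tag{5}$$

This suffices, because the restriction $k\le p/r$ in Step 2 is harmless. Indeed, suppose that the minimizer $k^*$ in (3) exceeds $p/r>4$. If $x\le(p/r)^3$, then $k_0=\lfloor p/r\rfloor$ satisfies $\sqrt{k_0}\,x^{1/(4k_0-2)}\lesssim\sqrt{k^*}\le g_J(x)$. If $x>(p/r)^3$, the choice $k=2$ makes the third term in the braces at most $\sqrt2\,rq$.

Rescale the responses so that $\sigma^2=n_0$. Then

$$\tilde C=C+Z,\qquad\tilde C'=C+Z',\qquad\bar Y_j=CO_j+\sqrt{\nu_j}\,N_j,\qquad\nu_j=n_0/n_j.$$

All columns of $Z,Z',N_j$ are independent $\mathcal N(0,\Sigma)$, with $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le q$. The matrix (4) becomes $\tilde C^*\bar Y_j+\sqrt{q\nu_j}\,\Omega_j$. Since $m\le8r$ and $4mk\le32p\le n$, we have $\nu_j\le16kr/p$ for $j<k$ and $\nu_k\le16r/p$.

Let $C=USV^\top$ be the reduced singular value decomposition, with singular triples $(s_i,u_i,v_i)$. Since $P$ has rank at most $m$ and is independent of $Z'$,

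$$\mathrm E\|\hat C-C\|_F^2\le mp+\sum_is_i^2\,\mathrm E\|(I-P)u_i\|^2.\tag{6}$$

Set $\eta=p+c_*\sqrt{krq}\,x^{1/(4k-2)}$, where $c_*$ is a large absolute constant chosen below. A term with $s_i^2\le\eta$ contributes at most $\eta$. Fix $i$ with $s_i^2>\eta$, and define

$$\omega_j=\min\{\|w\|^2:\ V^\top O_jw=e_i\}.$$

This is the input energy needed, within the span of $O_j$, to excite factor $i$ and no other factor. The minimizer for $j=k$ satisfies $\bar Y_kw=s_iu_i+\sqrt{\nu_k}N_kw$ and is independent of $N_k$. Hence

$$s_i^2\,\mathrm E\|(I-P)u_i\|^2\le q\nu_k\,\mathrm E\omega_k.\tag{7}$$

*A recursion for $\omega_j$.* By Lemma 1, $V^\top\Omega_0w=e_i$ has a solution with $(\mathrm E\|w\|^4)^{1/2}\le1/r$. Since $\omega_1\le\|\Omega_0\|^2\|w\|^2$, (F1) gives $\mathrm E\omega_1\lesssim p/r$. Moreover, $\omega_1$ is independent of $Z$.

For $j<k$, condition on $Z$ and $O_j$. Choose $w_0$ with $V^\top O_jw_0=e_i/s_i^2$ and $\|w_0\|^2=\omega_j/s_i^4$, so that $CO_jw_0=u_i/s_i$. The matrix

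$$\Gamma=\begin{pmatrix}U^*\bar Y_j\\ V^\top(Z^*\bar Y_j+\sqrt{q\nu_j}\,\Omega_j)\end{pmatrix}$$

has independent Gaussian columns with a common covariance $\Xi\succeq\operatorname{diag}(0,q\nu_jI)$. Its mean maps $w_0$ to $(e_i/s_i,\ V^\top Z^*u_i/s_i)$. Apply Lemma 1 with $a=(0,-V^\top Z^*u_i/s_i)$. We obtain $w$ such that $\Gamma w=(e_i/s_i,0)$ and

$$\{\mathrm E(\|w\|^4\mid Z,O_j)\}^{1/2}\le\frac{3\omega_j}{s_i^4}+\frac{\|V^\top Z^*u_i\|^2}{rq\nu_js_i^2}.\tag{8}$$

The vector $z=(\tilde C^*\bar Y_j+\sqrt{q\nu_j}\,\Omega_j)w$ lies in the span of $O_{j+1}$. The two blocks of the equation for $w$ give $C^*\bar Y_jw=v_i$ and then $V^\top z=e_i$. Thus $\omega_{j+1}\le\|z\|^2$. Also $\bar Y_jw=u_i/s_i+\sqrt{\nu_j}(I-UU^*)N_jw$, so

$$z=v_i+Z^*u_i/s_i+\sqrt{\nu_j}\,Lw,\qquad L=Z^*(I-UU^*)N_j+\sqrt q\,\Omega_j.$$

Put

$$\xi=1+\|Z\|^2/q,\qquad\chi=1+\|Z^*u_i\|^2/p+\|V^\top Z^*u_i\|^2/r.$$

Conditionally, the $m\le p$ columns of $L$ are independent centered Gaussian vectors with a common covariance at most $q\xi I_p$. By (F1), $\{\mathrm E(\|L\|^4\mid Z,O_j)\}^{1/2}\lesssim pq\xi$. The Cauchy–Schwarz inequality, (8) and $s_i^2>\eta\ge p$ now give, for an absolute constant $c_1$,

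$$\mathrm E(\omega_{j+1}\mid Z)\le c_1\xi\chi+\gamma\xi\,\mathrm E(\omega_j\mid Z),\qquad\gamma=c_1krq/\eta^2.\tag{9}$$

*Conclusion.* The entries of $Z^*u_i$ are independent and identically distributed centered Gaussians of variance at most one, so $\mathrm E\chi^2\lesssim1$. Since $k\le p\le q$, (F1) gives $\mathrm E\xi^j\le c_2^j$ for $1\le j\le2k$, with $c_2$ absolute. Iterating (9) and then taking expectations,

$$\mathrm E\omega_k\lesssim\sum_{j=0}^{k-2}(c_2\gamma)^j+(c_2\gamma)^{k-1}p/r.$$

Take $c_*^2=2c_1c_2$, so that $c_2\gamma\le x^{-1/(2k-1)}/2$. The right side of (7) is then at most a constant times

$$rq/p+q\,x^{-(k-1)/(2k-1)}=rq/p+\sqrt{rq}\;x^{1/(4k-2)}.$$

So (6) is at most a constant times $r(\eta+rq/p)$. Returning to the original units multiplies this by $\sigma^2/n_0\le8\sigma^2p/n$, which proves (5). ∎

### A.2. How fast a design can find the predictor factors

In this subsection, $A\in\mathbb R^{q\times r}$ and $B\in\mathbb R^{p\times r}$ are independent standard Gaussian matrices. We observe $y_i=AB^\top x_i+\epsilon_i$, with independent $\mathcal N(0,I_q)$ errors, under a design with $J<\infty$ stages and $\sum_i\|x_i\|^2\le T$. The symbol $X_j$ now denotes the matrix whose columns are the inputs of stage $j$. Put $G_0=0$ and

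$$G_j=\sum_{l\le j}X_lX_l^\top,\qquad H_j=B^\top G_jB,\qquad R_j=(TI+H_j)^{-1}.$$

The matrix $H_J$ measures the input energy that has reached the $r$ factors. Let

$$h=\lceil r/2\rceil,\qquad\tau^2=qT^2/r,\qquad\ell=\min\{J,\ln(1+1/T)\}.$$

**Proposition 1.** *With probability at least $1/2$,*

$$\mu_h(H_J)\le e^{42}\,Te^{\ell/4}\Big(1+\frac{4608\,\tau^2}{J-1}\Big)^{J-1},$$

*where the last factor is one if $J=1$.*

The proof splits each input into a part along directions that have already received much energy and a remainder. The first part is controlled algebraically. The remainder can align with $B$ only through the score of $B$, which is a martingale.

Let $\mathcal F_j$ be generated by the seed and the first $j$ stages, and let $\mathcal G_j$ be generated by $\mathcal F_j$ and $B$. Note that $X_j$ is $\mathcal F_{j-1}$-measurable and $R_j$ is $\mathcal G_{j-1}$-measurable. All variables below are bounded by polynomials in Gaussian variables and hence are integrable.

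**Lemma 2.** *Let $Z_j\succeq0$ be $\mathcal G_j$-measurable, with $Z_0=0$ and $\mathrm E(Z_j\mid\mathcal G_{j-1})\preceq Z_{j-1}+\Delta_j$, where $\Delta_j\succeq0$. Let $W_j\succeq0$ be $\mathcal G_{j-1}$-measurable, with $\sum_jW_j\preceq wI$ for a constant $w$. Then*

$$\mathrm E\sum_j\operatorname{tr}(W_jZ_{j-1})\le w\,\mathrm E\sum_j\operatorname{tr}\Delta_j.$$

**Proof.** The matrix $\bar W_j=wI-\sum_{l\le j}W_l$ is $\mathcal G_{j-1}$-measurable and lies between $0$ and $wI$. Hence

$$\mathrm E\operatorname{tr}(\bar W_jZ_j)\le\mathrm E\operatorname{tr}(\bar W_{j-1}Z_{j-1})-\mathrm E\operatorname{tr}(W_jZ_{j-1})+w\,\mathrm E\operatorname{tr}\Delta_j.$$

Sum over $j$ and use $\operatorname{tr}(\bar W_JZ_J)\ge0$. ∎

Let $\mathbf X$ and $\mathbf Y$ collect, as columns, the inputs and responses of the first $j$ stages, and put $\Psi=I+\mathbf X^\top BB^\top\mathbf X$. The inputs are functions of the seed and past responses, so the likelihood has the same form as for fixed inputs. Integrating out $A$ shows that the density of $B$ given $\mathcal F_j$ is proportional to $e^{-\|B\|_F^2/2}\mathcal L_j(B)$, where

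$$\mathcal L_j(B)=(\det\Psi)^{-q/2}\exp\{-\operatorname{tr}(\mathbf Y\Psi^{-1}\mathbf Y^\top)/2\}.\tag{10}$$

With $S_j=\mathbf Y\Psi^{-1}\mathbf X^\top$ and $\tilde G_j=\mathbf X\Psi^{-1}\mathbf X^\top$, the score is

$$M_j=\nabla_B\ln\mathcal L_j(B)=(S_j^\top S_j-q\tilde G_j)B,\qquad M_0=0.$$

**Lemma 3.** *The sequence $(M_j)$ is a $(\mathcal G_j)$-martingale, and*

$$\mathrm E\sum_j\|(M_j-M_{j-1})R_j^{1/2}\|_F^2\le12qTr\ell.$$

**Proof.** For the whole sample, write $\Psi=\Lambda\Lambda^\top$ with $\Lambda$ the lower triangular Cholesky factor. Put $\tilde X=\mathbf X\Lambda^{-\top}$ and $\tilde Y=\mathbf Y\Lambda^{-\top}$. The $i$th column of $\tilde X$ depends only on $B$ and $x_1,\dots,x_i$. The $i$th column of $\tilde Y$ equals $y_i/\Lambda_{ii}$ plus a function of $B$, the seed and earlier responses.

Up to a constant, (10) is the density of any initial segment of the responses, given $B$ and the seed. Taking ratios for consecutive segments shows that each column of $\tilde Y$ is $\mathcal N(0,I_q)$ given $B$, the seed and the past. Thus the blocks $\tilde X_j,\tilde Y_j$ of stage $j$ have two properties: $\tilde X_j$ is $\mathcal G_{j-1}$-measurable, and $\tilde Y_j$ is standard Gaussian given $\mathcal G_{j-1}$. Moreover,

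$$S_j=\sum_{l\le j}\tilde Y_l\tilde X_l^\top,\qquad\tilde G_j=\sum_{l\le j}\tilde X_l\tilde X_l^\top\preceq G_j.$$

Therefore

$$M_j-M_{j-1}=\{S_{j-1}^\top\tilde Y_j\tilde X_j^\top+\tilde X_j\tilde Y_j^\top S_{j-1}+\tilde X_j(\tilde Y_j^\top\tilde Y_j-qI)\tilde X_j^\top\}B,\tag{11}$$

which has conditional mean zero.

Let $t_j=\|\tilde X_j\|_F^2$ and $\psi_j=\|\tilde X_j^\top BR_j^{1/2}\|_F^2$. Both are $\mathcal G_{j-1}$-measurable, and $\sum_jt_j\le T$. The matrices $\tilde H_j=B^\top\tilde G_jB=H_j(I+H_j)^{-1}$ increase with $j$ and are bounded by both $H_j$ and $I$. Using $1-\mu\le-\ln\mu$ for $0<\mu\le1$,

$$\psi_j\le\operatorname{tr}\{(TI+\tilde H_j)^{-1}(\tilde H_j-\tilde H_{j-1})\}\le\min\Big\{r,\ \ln\frac{\det(TI+\tilde H_j)}{\det(TI+\tilde H_{j-1})}\Big\}.$$

Hence $\sum_j\psi_j\le r\ell$.

For a standard Gaussian matrix $N$ with $q$ rows and fixed matrices $E,F$ of suitable sizes,

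$$\mathrm E\|ENF\|_F^2=\|E\|_F^2\|F\|_F^2,\qquad\mathrm E\|E(N^\top N-qI)F\|_F^2\le2q\|E\|_F^2\|F\|_F^2.$$

With (11) and $R_j\preceq R_{j-1}$, these give

$$\mathrm E\{\|(M_j-M_{j-1})R_j^{1/2}\|_F^2\mid\mathcal G_{j-1}\}\le3\big\{\psi_j\|S_{j-1}\|_F^2+t_j\|S_{j-1}BR_{j-1}^{1/2}\|_F^2+2qt_j\psi_j\big\}.$$

Apply the scalar case of Lemma 2 twice, with $(Z_j,\Delta_j,W_j)$ equal to

$$(\|S_j\|_F^2,\ qt_j,\ \psi_j)\qquad\text{and}\qquad(\|S_jBR_j^{1/2}\|_F^2,\ q\psi_j,\ t_j).$$

Each of the first two terms in the braces then has expected sum at most $qTr\ell$. The third sums to at most $2qTr\ell$. ∎

**Lemma 4.** *Fix $j$ and write $G,H,R,M$ for $G_j,H_j,R_j,M_j$. For any bounded $\mathcal F_j$-measurable $z\in\mathbb R^p$,*

$$\mathrm E(\|R^{1/2}B^\top z\|^2\mid\mathcal F_j)\le\frac{2r}T\|z\|^2+\frac{8r^2}{T^2}z^\top Gz+2\,\mathrm E(\|R^{1/2}M^\top z\|^2\mid\mathcal F_j).$$

**Proof.** All expectations are conditional on $\mathcal F_j$. Put $u=RB^\top z$ and $f=z^\top Bu=\|R^{1/2}B^\top z\|^2$. Integrate the vector field $B\mapsto zu^\top$ by parts against the posterior density. Since $\mathcal L_j\le1$, there are no boundary terms, and

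$$\mathrm Ef=\mathrm E(z^\top Mu)+\mathrm E\operatorname{div}(zu^\top).$$

The derivative of $u$ in the direction $ze_i^\top$ is $\|z\|^2Re_i-R(e_iz^\top GB+B^\top Gze_i^\top)u$. Summing its $i$th coordinate over $i$,

$$\operatorname{div}(zu^\top)=\|z\|^2\operatorname{tr}R-(\operatorname{tr}R)\,z^\top GBu-z^\top GBRu.$$

We have $\operatorname{tr}R\le r/T$ and $\|G^{1/2}Bu\|^2=u^\top Hu\le f$. Since $R$ and $H$ commute, also $\|G^{1/2}BRu\|^2\le f/T^2$. Thus

$$\mathrm Ef\le\frac rT\|z\|^2+\mathrm E\Big\{\Big(\frac{2r}T\|G^{1/2}z\|+\|R^{1/2}M^\top z\|\Big)\sqrt f\Big\}.$$

The inequality $(a+b)\sqrt f\le f/2+a^2+b^2$ completes the proof. ∎

**Proof of Proposition 1.** Let $\lambda=T/\{r(1+768\tau^2)\}$, so that $\lambda\le T/r$ and $\lambda qT\le1/768$. Define

$$P_j=(\lambda I+G_j)^{-1},\qquad U_j=X_j^\top P_{j-1}X_j,\qquad Q_j=\lambda P_{j-1}X_j(I+U_j)^{-1/2}.$$

These matrices are $\mathcal F_{j-1}$-measurable. The Woodbury identity gives $Q_jQ_j^\top=\lambda^2(P_{j-1}-P_j)$. Together with $\lambda^2g/(\lambda+g)^2\le\lambda/4$ for $g\ge0$, this yields

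$$\sum_jQ_jQ_j^\top\preceq\lambda I,\qquad\sum_j\|Q_j\|_F^2\le T,\qquad\sum_j\operatorname{tr}(Q_j^\top G_{j-1}Q_j)\le\lambda T/4.\tag{12}$$

Apply Lemma 2 with $Z_j=M_jR_jM_j^\top$ and $W_j=Q_jQ_j^\top$. Since $(M_j)$ is a martingale and $R_j\preceq R_{j-1}$ is $\mathcal G_{j-1}$-measurable, we may take for $\Delta_j$ the conditional mean of $(M_j-M_{j-1})R_j(M_j-M_{j-1})^\top$. By Lemma 3,

$$\mathrm E\sum_j\|R_{j-1}^{1/2}M_{j-1}^\top Q_j\|_F^2\le12\lambda qTr\ell.$$

Put $F_j=R_{j-1}^{1/2}B^\top Q_j$. Applying Lemma 4 at stage $j-1$ to each column of $Q_j$ and using (12),

$$\mathrm E\sum_j\|F_j\|_F^2\le2r+2r^2\lambda/T+24\lambda qTr\ell\le4r+r\ell/32.\tag{13}$$

We now follow the $h$ largest eigenvalues of $H_j$. With $N_j=R_{j-1}^{1/2}B^\top X_j$,

$$R_j^{-1}=R_{j-1}^{-1/2}(I+N_jN_j^\top)R_{j-1}^{-1/2}.$$

Hence (F4) gives

$$h\ln\{1+\mu_h(H_J)/T\}\le\sum_{j=1}^J\phi(I+N_jN_j^\top).\tag{14}$$

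The first term of the sum is at most $\operatorname{tr}(H_1)/T$. This has mean at most $r$, because $X_1$ is independent of $B$.

For $j\ge2$, split the inputs as $X_j=G_{j-1}P_{j-1}X_j+Q_j(I+U_j)^{1/2}$. Then $N_j=E_j+F_j(I+U_j)^{1/2}$, where

$$E_j=(R_{j-1}^{1/2}B^\top G_{j-1}^{1/2})(G_{j-1}^{1/2}P_{j-1}^{1/2})(P_{j-1}^{1/2}X_j).$$

The first two factors are contractions, so $\|E_j\|_F^2\le\operatorname{tr}U_j$. With $\Gamma_j=I+2F_jF_j^\top$,

$$I+N_jN_j^\top\preceq\Gamma_j^{1/2}\big\{I+2\Gamma_j^{-1/2}(E_jE_j^\top+F_jU_jF_j^\top)\Gamma_j^{-1/2}\big\}\Gamma_j^{1/2}.$$

Since $\Gamma_j\succeq I$ and $2F_j^\top\Gamma_j^{-1}F_j\preceq I$, the second term in the braces has trace at most $3\operatorname{tr}U_j$. By (F4) and concavity of the logarithm,

$$\phi(I+N_jN_j^\top)\le2\|F_j\|_F^2+h\ln(1+3\operatorname{tr}U_j/h).$$

Let $\Theta=\operatorname{tr}(H_1)/T+2\sum_{j\ge2}\|F_j\|_F^2$. We have $\sum_j3\operatorname{tr}U_j/h\le6T/(\lambda r)=6+4608\tau^2$. Substituting in (14) and using concavity again,

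$$\ln\{1+\mu_h(H_J)/T\}\le\frac\Theta h+6+(J-1)\ln\Big(1+\frac{4608\tau^2}{J-1}\Big).$$

By (13), $\mathrm E\Theta\le r(9+\ell/16)$. Markov's inequality gives $\Theta/h\le36+\ell/4$ with probability at least $1/2$. ∎

### A.3. The lower bound in Theorem 1

We prove a version restricted to balls, which is also needed for Theorems 2 and 3.

**Proposition 2.** *Consider the classical model with $C\in\mathbb R^{q\times p}$ and $\mathcal N(0,\sigma^2I_q)$ errors. For every $n\ge1$ and $\delta>0$, every design with $J$ stages satisfying (A1), and every estimator,*

$$\sup_{\operatorname{rank}C\le r,\ \|C\|_F^2\le\delta}\mathrm E\|\hat C-C\|_F^2\gtrsim\min\{\delta,\ \sigma^2D_J(p,q,r)/n\}.$$

**Proof.** We may assume that $r\le\min(p,q)$. We may also assume that $J<\infty$, since a sequential design has at most $n$ stages and $g_n\ge g_\infty$.

It suffices to treat each of the three terms $D$ of $D_J$ separately. We construct a prior on matrices of rank at most $r$, with $\rho=\mathrm E\|C\|_F^2\asymp\sigma^2D/n$, under which every procedure satisfies

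$$\Pr(\|\hat C-C\|_F^2\ge c\rho)\ge c\tag{15}$$

for an absolute $c>0$. By Markov's inequality, $\Pr(\|C\|_F^2>2\rho/c)\le c/2$. So if $\delta\ge2\rho/c$, the supremum is at least $c^2\rho/2$. If $\delta$ is smaller, decrease $\sigma$ until equality holds. This cannot increase the minimax risk, since the experimenter can add noise.

*The terms $rp^2$ and $r^2q$.* Let $(q',p')$ be $(r,p)$ or $(q,r)$. Give a $q'\times p'$ block of $C$ independent $\mathcal N(0,\theta^2)$ entries, with $\theta^2=\sigma^2p'/n$, and set the other entries to zero. Then $\rho=\sigma^2q'p'^2/n$.

The posterior is Gaussian with covariance trace $q'\theta^2\operatorname{tr}\{(I+\theta^2G/\sigma^2)^{-1}\}$, where $G$ is the relevant $p'\times p'$ block of the input Gram matrix. Since $\operatorname{tr}G\le n$, Jensen's inequality shows that this trace is at least $\rho/2$. Now (F3) gives (15).

*The third term.* This term is at most $rpq$, so it is covered by the term $r^2q$ if $p<100r$. Assume that $p\ge100r$. Let $x=q/r$ and $g=g_J(x)\ge1$, and put

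$$T=c_0g/\sqrt x,\qquad4608c_0^2=e^{-4},\qquad\theta^2=\sigma^2T/n.$$

Take $C=\theta AB^\top$, with $A$ and $B$ as in Section A.2. Then $\rho=\theta^2pqr=c_0\sigma^2rp\sqrt{rq}\,g/n$. Multiplying the inputs by $\theta/\sigma$ and the responses by $1/\sigma$ gives the setting of Proposition 1, with $\tau=c_0g$. We claim that

$$\Phi:=Te^{\ell/4}\{1+e^{-4}g^2/(J-1)\}^{J-1}\lesssim1.$$

For $J=1$ this is immediate, since $T=c_0$ and $\ell\le1$.

If $2\le J\le(\ln x)/4$, then $x^{1/(2J-1)}\ge e^2$ and $g^2\le Jx^{1/(2J-1)}$. Hence

$$1+e^{-4}g^2/(J-1)\le(e^{-2}+2e^{-4})x^{1/(2J-1)}\le e^{-1}x^{1/(2J-1)}.$$

Also $T\le\sqrt J\,x^{-(J-1)/(2J-1)}$ and $\ell\le J$. The powers of $x$ cancel, leaving $\Phi\le\sqrt J\,e^{1-3J/4}\lesssim1$.

If $J>(\ln x)/4$, taking $k=\max\{1,\lceil(\ln x)/4\rceil\}$ in (3) gives $g^2\le e^4\{1+(\ln x)/4\}$. Also $e^\ell\le1+1/T\le2\sqrt x/c_0$. Thus

$$\Phi\lesssim g\,x^{-1/2}x^{1/8}\exp(e^{-4}g^2)\lesssim\sqrt{1+\ln x}\;x^{-1/8}\lesssim1.$$

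This proves the claim.

By Proposition 1 and (F2), there is a $\mathcal G_J$-measurable event of probability at least $1/2-e^{-8}$ on which $\mu_h(H_J)\lesssim1$ and $B^\top B\succeq(p/4)I$. Given $\mathcal G_J$, the rows of $A$ are independent Gaussian vectors with covariance $(I+H_J)^{-1}$. On that event, $\hat C-C$ is therefore conditionally Gaussian with covariance trace

$$\theta^2q\operatorname{tr}\{B(I+H_J)^{-1}B^\top\}\ge\frac{\theta^2qp}4\cdot\frac{r-h+1}{1+\mu_h(H_J)}\gtrsim\rho.$$

Again (F3) gives (15). ∎

The classical model satisfies (A2) and (A3) once $\mathbb R^q$ is embedded isometrically in $L^2([0,1])$. Letting $\delta\to\infty$ completes the proof of Theorem 1.

The proof above also bounds $g_\infty$ from above. Conversely, $kx^{1/(2k-1)}\ge1+(\ln x)/2$ for all $k\ge1$. Hence $g_\infty(x)\asymp\sqrt{\ln(ex)}$.

### A.4. Proofs of Theorems 2 and 3

Proposition 2 applies to any $q\times p$ block of a functional model. If $C$ is supported on the block, projecting the inputs onto its $p$ coordinates changes no response. Any noise outside its $q$ coordinates that is independent of the noise inside can be included in the seed.

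**Proof of Theorem 2.** Let $\varphi_j$ be the eigenfunctions of $K$. The norm constraint in (B1) is $\sum_j\|C\varphi_j\|^2/\gamma_j\le1$, with $C$ vanishing on the orthogonal complement of the $\varphi_j$. The class contains every operator of rank at most $r$ supported on the span of $\varphi_1,\dots,\varphi_p$ with $\|C\|_F^2\le\gamma_p$. Proposition 2 gives the lower bound.

Denote the supremum in the theorem by $\rho$. Let $p\ge0$ be the smallest integer with $\sigma^2D_J(p+1,q,r)/n>\gamma_{p+1}$. Then $\gamma_{p+1}\le\rho$. If $p=0$, the zero estimator has loss at most $\rho$.

Otherwise, $\sigma^2D_J(p,q,r)/n$ is at most $\gamma_p$ and hence at most $\rho$. In particular $p^2\le n\gamma_1/\sigma^2\le n^2/1024$, so $n\ge32p$. Use inputs in the span of $\varphi_1,\dots,\varphi_p$, and apply Theorem 1 to the restriction of $C$ to this span. The omitted part has squared norm at most $\gamma_{p+1}$, so the risk is at most a constant times $\rho$.

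For fixed finite $r$, uniformly in $J$,

$$D_J(p,q,r)\asymp p^2+q+p\sqrt q\,g_J(q),\tag{16}$$

while $D_J(p,q,\infty)\asymp p^2q$. The explicit rates follow by taking the supremum over $p$ separately for each term. ∎

**Proof of Theorem 3.** For $0<\delta<1$, put $p=\lceil\delta^{-1/\alpha}\rceil$ and $q=\lceil\delta^{-1/\alpha'}\rceil$. Under (B2), the squared coefficients outside the leading $q\times p$ block sum to at most $\delta$. The class contains every matrix of rank at most $r$ on this block with squared norm at most $(p^\alpha+q^{\alpha'})^{-1}\asymp\delta$. The first $q$ response coordinates satisfy (A3). For $n\ge32p$, Theorem 1 and Proposition 2 therefore give

$$\min\{\delta,\ D_J(p,q,r)/n\}\lesssim\mathcal R_J\lesssim\delta+D_J(p,q,r)/n.$$

It remains to choose $\delta$ with $D_J(p,q,r)\asymp n\delta$. Such a choice has $p^2\lesssim n$, so $n\ge32p$ for large $n$.

In case (i), $D_J\asymp\delta^{-2/\alpha-1/\alpha'}$. In case (ii), $\sqrt q\,g_J(q)\asymp q^{J/(2J-1)}$, so (16) gives $D_J\asymp\delta^{-\kappa_J}$. In case (iii), $D_\infty\asymp p^2+q+p\sqrt{q\ln(eq)}$. This is of order $\delta^{-\max(2/\alpha,1/\alpha')}$ if $\alpha\ne2\alpha'$, and of order $\delta^{-2/\alpha}\sqrt{\ln(e/\delta)}$ if $\alpha=2\alpha'$. Solving for $\delta$ gives the stated rates. ∎
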